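\documentclass[12pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{\LARGE\bf Bayesian Selection Consistency for Skewed Heteroscedastic
Response: a Correction and an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we revisit the theorem of Wang, Tang, Sinha, Pati and Lipsitz
on variable selection in a transform-both-sides model with power
$\eta\in(1,2)$. It asserts that the posterior probability of the true model
tends to one almost surely, for any fixed prior inclusion probability and any
number $p\le n$ of covariates. The theorem is false as stated: when $p$ is of
order $n$, this probability tends to zero for every design that the theorem
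allows. We give a short, elementary proof of a corrected theorem. Under the
original design assumption, consistency holds for $p$ up to $n^{1/2}$, apart from
a logarithmic factor. The range extends to $n^{\eta/2}$ when the Fisher
information is nondegenerate. Neither exponent can be improved. The same proof
gives the original almost sure conclusion for all $p\le n$ if the inclusion
probability is changed to $n^{-2}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Medical costs and similar responses are skewed, have a variance that changes
with their level, and are often recorded with many candidate predictors.
\citet{wang2016} analyze such data by placing a spike and slab prior on the
coefficients of a transform-both-sides model \citep{lin2012} with the power
transformation of \citet{bickel1981}. For a power $\eta>1$ their slab density
vanishes at zero, that is, it is non-local. Their Theorem~1 claims that this
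yields selection consistency for all $p\le n$.

For linear regression, \citet{johnson2012} proved consistency for $p\le n$ under
suitable non-local priors. They also showed that local priors fail when $p$
grows like a power of $n$ larger than $\sqrt n$, because the many models with
one spurious predictor together outweigh the true model. \citet{shang2011}
likewise showed that the true model can dominate each competitor without its
posterior probability tending to one. In \citet{cao2017}, the permitted
polynomial growth of $p$ depends on the order of the zero of the slab. These
analyses use explicit formulas of the linear model. Without such formulas,
\citet{ghosal2008} and \citet{yang2017} obtain consistency by comparing the
prior masses that competing models give to a neighborhood of the truth. Theirs
is the closest earlier method to ours, and we take this comparison from them,
although we invoke none of their theorems.

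In this article, we first show that the mechanism found by \citet{johnson2012}
also defeats the prior of \citet{wang2016}, whose zero has order only
$\eta-1<1$. Their theorem therefore cannot be proved at its stated strength. We
know of no earlier correction. We then prove consistency in a range that is
optimal up to a power of $\log n$. The main observation is that the distance
between transformed regression functions is comparable to an even convex
function of the coefficient error. As a result, the volume contributed by the
true coefficients cancels from the posterior odds and need not be computed. This
observation and a union bound replace the Laplace approximation, the asymptotics
of the posterior mode and the Hessian, and the chi-square limit used in the
original argument.

\section{Bayesian variable selection model}\label{sec:model}

\subsection{Model and priors}

The observations satisfy
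\begin{equation}\label{eq:model}
g_\eta(Y_i)=g_\eta(x_i^\T\beta)+e_i,\qquad
g_\eta(y)=\frac{y|y|^{\eta-1}-1}{\eta},\qquad i=1,\ldots,n,
\end{equation}
where $\eta\in(1,2)$ is known and the $e_i$ are independent
$\mathrm N(0,\sigma^2)$. A priori, $\beta_1,\ldots,\beta_p$ are independent with
law $\pi_0\delta_0+(1-\pi_0)F$. The slab $F$ has density
$f(u)=\phi(g_\eta(u);0,\sigma_\beta^2)|u|^{\eta-1}$, where $\phi$ is the Gaussian
density and $\sigma_\beta$ is fixed. Thus $f$ is bounded, continuous and
positive away from zero, and there are constants $c,C>0$ with
\begin{equation}\label{eq:slab}
c\min(r,1)^\eta\le F([-r,r])\le Cr^\eta\qquad(r>0).
\end{equation}
We write $w=(1-\pi_0)/\pi_0$ for the prior odds of inclusion. The theorem of
\citet{wang2016} uses an independent prior $\sigma^2\sim\mathrm{IGa}(a,b)$, while
their proof holds $\sigma$ at its true value. Both of our theorems cover both
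choices.

\subsection{True parameters and design}

The true values $\beta^*$ and $\sigma_0$ are fixed, with $\beta^*$ padded by
zeros as $p$ grows. Its support $S$ has finite size $s$, and $s<p\le n$. Let
$\gamma_j=I(\beta_j\ne0)$, let $\gamma^*$ be the true value of $\gamma$, and let
$m_i=x_i^\T\beta^*$ be the true medians. The design $X$ is deterministic. As in
\citet{wang2016}, we assume that for some $c_1,c_2>0$ and all large $n$,
\begin{equation}\label{eq:design}
c_1n\le\lambda_{\min}(X^\T X)\le\lambda_{\max}(X^\T X)\le c_2n.
\end{equation}
Since $g_\eta'(0)=0$, this does not bound the Fisher information from below. We
obtain a wider range for $p$ if, for some $c_3>0$ and all large $n$, also
\begin{equation}\label{eq:fisher}
\lambda_{\min}\Big(\sum_{i=1}^n|m_i|^{2\eta-2}x_ix_i^\T\Big)\ge c_3n.
\end{equation}
This follows from \eqref{eq:design} when the $|m_i|$ are bounded away from zero.

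Almost sure statements depend on how the samples for different $n$ are related.
We call the samples \emph{nested} if they come from one infinite array
$(x_{ij})$ and one sequence $(e_i)$ by keeping the indices $i\le n$ and $j\le p$.

\section{Consistent and inconsistent selection for large $p$}\label{sec:cons}

We begin with a counterexample that can be checked by hand. Let $X$ consist of
the first $p$ columns of $\sqrt n\,I_n$, let $\sigma=\sigma_0$ be known, and fix
$\pi_0$. The coefficients are then independent under the posterior. For
$j\notin S$ put $t=n^{\eta/2}\{g_\eta(\beta_j)+1/\eta\}/\sigma_0$ and
$z_j=e_j/\sigma_0$. The likelihood ratio of $\beta_j$ against zero is
$\exp(z_jt-t^2/2)$. Under the slab, $t$ is Gaussian with density at least
$cn^{-\eta/2}$ on $|t|\le\sqrt n$. Pairing $t$ with $-t$ gives
\begin{equation}\label{eq:example}
\frac{P(\gamma_j=1\mid y)}{P(\gamma_j=0\mid y)}
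\ge cwn^{-\eta/2}\int_{-\sqrt n}^{\sqrt n}\cosh(z_jt)\,e^{-t^2/2}\,dt
\ge c'n^{-\eta/2}.
\end{equation}
For $p=n$ it follows that, whatever the data,
\[
P(\gamma=\gamma^*\mid y)\le(1+c'n^{-\eta/2})^{-(n-s)}\longrightarrow0 .
\]
The rate $n^{-\eta/2}$ agrees with the Bayes factor that \citet{wang2016} find
for one spurious predictor. The last display of their proof, however, sums these
Bayes factors without accounting for their number.

Our main theorem says what is true instead.

\begin{theorem}\label{thm:1}
Assume \eqref{eq:design}. Let $\alpha=\eta/2$ if \eqref{eq:fisher} holds, and
$\alpha=1/2$ otherwise.
\begin{enumerate}
\item[(i)] Let $\pi_0$ be fixed or depend on $n$, with $w\ge n^{-2}$. If
$\varepsilon_n=wp\,n^{-\alpha}(\log n)^{s+\alpha}\to0$, then
\[
E\,P(\gamma\ne\gamma^*\mid y)=O(\varepsilon_n+n^{-2}).
\]
\item[(ii)] If $\pi_0=1-n^{-2}$, then $P(\gamma=\gamma^*\mid y)\to1$ almost
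surely for any $p\le n$, whether or not the samples are nested.
\item[(iii)] If $\pi_0\in(0,1)$ is fixed and $p\le n^\alpha/(\log n)^{s+2}$, then
$P(\gamma=\gamma^*\mid y)\to1$ in probability. For nested samples the
convergence is almost sure.
\end{enumerate}
\end{theorem}

The same estimates show that the counterexample is not due to its special
design.

\begin{theorem}\label{thm:2}
Assume \eqref{eq:design} and fix $\pi_0\in(0,1)$. Then
$P(\gamma=\gamma^*\mid y)\to0$ in probability in each of the following cases:
\begin{enumerate}
\item[(a)] $\liminf p/n>0$;
\item[(b)] the $m_i$ are uniformly bounded, and $p\ge n^{\eta/2}(\log n)^{s+1}$;
\item[(c)] $|x_{ij}|\le1$ and $m_ix_{ij}=0$ for all $i$ and all $j\notin S$, and
$p\ge n^{1/2}(\log n)^{s+1}$.
\end{enumerate}
\end{theorem}

The proofs are in the appendix. To see that both exponents in
Theorem~\ref{thm:1}(iii) are optimal, let $W_{ij}=(-1)^d$, where $d$ counts the
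binary places in which $i-1$ and $j-1$ both have a one. For $p\le n/2$, choose a
power of two $q$ with $p\le q\le n$. The first $p$ columns of $W$ have period $q$
and are orthogonal over each period. Hence the nested design $x_{ij}=W_{ij}$
satisfies \eqref{eq:design} with $c_1=1/2$ and $c_2=2$. For
$\beta^*=(1,0,0,\ldots)$ every $m_i$ equals one, so \eqref{eq:fisher} holds and
case (b) applies above $n^{\eta/2}(\log n)^{s+1}$. For the other exponent, keep
$\beta^*$, let the odd rows be $(1,0,0,\ldots)$, and let row $2i$ be
$(0,W_{i1},W_{i2},\ldots)$. Then \eqref{eq:design} holds for $p\le n/4$, and case
(c) applies above $n^{1/2}(\log n)^{s+1}$.

Some link between the samples is also needed for the almost sure statement in
(iii). Suppose that the samples in the diagonal example are independent across
$n$, and fix $j\notin S$ and $\xi\in(\eta,2)$. The events
$0\le z_j-(\xi\log n)^{1/2}\le1$ have probabilities $n^{-\xi/2+o(1)}$, so almost
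surely infinitely many occur. On them the odds in \eqref{eq:example} are at
least $cn^{(\xi-\eta)/2}\to\infty$.

\section{Discussion}

In this article, we have determined, up to logarithmic factors, how many
covariates the prior of \citet{wang2016} can accommodate. For nondegenerate
designs its non-local slab does improve on the $\sqrt n$ barrier for local
priors, but only to $n^{\eta/2}$. To reach $p=n$ the inclusion probability must
decrease with $n$, a remedy familiar from linear regression
\citep{narisetty2014,castillo2015}. We have not identified the exact power of
$\log n$ at the threshold. Like the original theorem, our results do not treat
an unknown $\eta$ or a hyperprior on $\pi_0$.

\newpage
\appendix
\section*{Proof of Theorem \ref{thm:1}}

Throughout, $n$ is large, and $c,C$ are positive constants that may change from
line to line but do not depend on $n,p,w,k$ or $\beta$. Put $z=e/\sigma_0$,
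$\theta=\beta-\beta^*$ and
\[
\Delta_i(\beta)=\frac{g_\eta(x_i^\T\beta)-g_\eta(m_i)}{\sigma_0},\qquad
\ell(\beta)=z^\T\Delta-\tfrac12\norm\Delta^2 .
\]
Then $z\sim\mathrm N(0,I_n)$ and $Ee^{\ell(\beta)}=1$. Let $R(\beta)$ be the
likelihood integrated over $\sigma$, divided by its value at $\beta^*$. We have
$R=\rho(\ell)$ for an increasing function $\rho$. For known $\sigma$ it is
$\rho(x)=e^x$, and under the inverse gamma prior it is
\[
\rho(x)=(1-x/b_n)^{-a_n}\quad(x<b_n),\qquad a_n=a+n/2,\quad
b_n=b/\sigma_0^2+\norm z^2/2 .
\]
Dividing the prior of $\beta$ by the prior probability of $\gamma^*$ gives the
measure
$\nu=\bigotimes_{j\in S}(w^{-1}\delta_0+F)\otimes\bigotimes_{j\notin S}(\delta_0+wF)$,
and
\[
P(\gamma=\gamma^*\mid y)=\frac D{D+N},\qquad
D=\int_{\gamma=\gamma^*}R\,d\nu,\quad N=\int_{\gamma\ne\gamma^*}R\,d\nu .
\]
Call the nonzero coordinates of $\beta$ outside $S$ \emph{spurious}, and let
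$k(\beta)$ be their number. Finally, set $t_k=\{(k+1)\log n\}^{1/2}$ and
$K=n/(\log n)^2$.

\paragraph{A convex substitute for the distance.}
We have $g_\eta(m+t)-g_\eta(m)=t\int_0^1|m+ut|^{\eta-1}du$. As a function of
$(m,t)$, the integral is continuous, homogeneous of degree $\eta-1$ and positive
away from the origin. It therefore lies between two positive multiples of
$|m|^{\eta-1}+|t|^{\eta-1}$. Thus
\begin{equation}\label{eq:Phi}
c\,\Phi(\theta)\le\norm{\Delta(\beta)}\le C\,\Phi(\theta),\qquad
\Phi(\theta)=\Big\{\sum_{i=1}^n
\big(|m_i|^{\eta-1}|x_i^\T\theta|+|x_i^\T\theta|^\eta\big)^2\Big\}^{1/2}.
\end{equation}
The function $\Phi$ is even and vanishes at zero. It is convex, being the
Euclidean norm of a vector of nonnegative convex functions. Keeping the second
term in each summand, Jensen's inequality and \eqref{eq:design} give
$\Phi^2\ge n(c_1\norm\theta^2)^\eta$. Under \eqref{eq:fisher}, keeping the first
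term gives $\Phi^2\ge c_3n\norm\theta^2$. In either case,
\begin{equation}\label{eq:lower}
\norm\theta^\eta\le C\{\Phi(\theta)^2/n\}^\alpha .
\end{equation}
On any ball of fixed radius about $\beta^*$ we have
$|x_i^\T\beta|\le\norm{X\beta}\le C\sqrt n$. On such a ball the mean value
theorem gives
\begin{equation}\label{eq:lip}
\norm{\Delta(\beta)-\Delta(\beta')}\le Cn^{\eta/2}\norm{\beta-\beta'}
\le n\norm{\beta-\beta'}.
\end{equation}
Let $V$ be the set of $\theta$ that vanish outside $S$ and have
$\Phi(\theta)\le1$. Let $v_n$ be its $s$-dimensional volume, with $v_n=1$ if
$s=0$. By \eqref{eq:Phi}--\eqref{eq:lip}, $cn^{-s}\le v_n\le C$.

\begin{lemma}\label{lem:mass}
Fix $M\ge1$ and let $A_k=\{\beta:k(\beta)=k,\ \Phi(\theta)\le Mt_k\}$ for
$0\le k\le K$. Every $\beta\in A_k$ has $\beta_j\neq0$ for all $j\in S$, and
\[
\nu(A_k)\le Cv_nt_0^s\,\{Cwp(\log n/n)^\alpha\}^k .
\]
\end{lemma}

\begin{proof}
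On $A_k$, \eqref{eq:lower} gives $\norm\theta^\eta\le C(t_k^2/n)^\alpha$. This
tends to zero uniformly in $k\le K$, which proves the first claim. By
\eqref{eq:slab}, it also confines each spurious coordinate to an interval of
$F$-mass at most $C(k+1)(\log n/n)^\alpha$.

Suppose that $\beta,\beta'\in A_k$ agree outside $S$. Since $\Phi$ is even and
convex, $\Phi\{(\beta-\beta')/2\}\le Mt_k$, and so $\beta-\beta'\in2Mt_kV$. Once
the spurious coordinates are fixed, the coordinates in $S$ therefore range over a
set of volume at most $(2Mt_k)^sv_n$. As $f$ is bounded,
\[
\nu(A_k)\le\frac{(wp)^k}{k!}\,\{C(k+1)(\log n/n)^\alpha\}^k\,Ct_k^sv_n .
\]
The result follows from $(k+1)^{k+s/2}\le C^{k+1}k!$.
\end{proof}

\begin{lemma}\label{lem:noise}
There is an event $G_n$ of probability $1-O(n^{-2})$ on which
$|\norm z^2/n-1|\le1/\log n$ and, for all $\beta$,
\[
|z^\T\Delta|\le Ct_{k(\beta)}\norm\Delta+\tfrac14\norm\Delta^2+C .
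\]
\end{lemma}

\begin{proof}
By the Chernoff bound for $\chi^2_n$, the first condition fails with probability
at most $2e^{-K/8}$. It implies $\norm z\le2\sqrt n$, so the Cauchy--Schwarz
inequality settles all $\beta$ with $\norm\Delta\ge8\sqrt n$. By \eqref{eq:Phi}
and \eqref{eq:lower}, the remaining $\beta$ have $\norm\theta\le r_0$ for a
constant $r_0$.

In this ball, the grid $n^{-3}\mathbb Z^p$ has at most
$p^k(2r_0n^3+1)^{s+k}\le n^{5(s+k)}$ points $\theta'$ with $k$ spurious
coordinates. For each of them, $\Delta'=\Delta(\beta^*+\theta')$ satisfies
\[
|z^\T\Delta'|\le\{12(s+k+1)\log n\}^{1/2}\norm{\Delta'}
\]
except with probability $2n^{-6(s+k+1)}$. Summed over all points and all $k$,
these probabilities are $O(n^{-6})$. Given $\theta$ in the ball, round each
coordinate toward zero to obtain a grid point $\theta'$. This creates no spurious
coordinate, and $\norm{\Delta-\Delta'}\le n^{-3/2}$ by \eqref{eq:lip}. Hence
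$|z^\T\Delta|\le Ct_{k(\beta)}\norm\Delta+C$.
\end{proof}

\paragraph{Bounds on the likelihood.}
Work on $G_n$, with $k=k(\beta)\le K$. For any fixed $H$,
\begin{equation}\label{eq:rho}
|\log\rho(x)-x|\le C(k+1)\qquad\text{whenever }|x|\le Ht_k^2 .
\end{equation}
Indeed, $a_n/b_n-1$ and $x/b_n$ are both $O(1/\log n)$, so that
$\log\rho(x)=x\{1+O(1/\log n)\}$. By Lemma~\ref{lem:noise},
$\ell\le Ct_k\norm\Delta-\norm\Delta^2/4+C$. In view of \eqref{eq:Phi}, we can
fix $M$ so large that $\ell\le-(3s+3)t_k^2$ when $\beta\notin A_k$. The same
lemma gives $|\ell|\le Ct_k^2$ on $A_k$, and $|\ell|\le C$ if $k\le1$ and
$\Phi(\theta)\le1/t_0$. Since $\rho$ is increasing, \eqref{eq:rho} yields, for a
constant $C_0$,
\begin{align}
R(\beta)&\le(Cn^{-3s-3})^{k+1}&&\text{if }\beta\notin A_k,\label{eq:far}\\
R(\beta)&\le C_0^{k+1}e^{\ell(\beta)}&&\text{if }\beta\in A_k,\label{eq:near}\\
R(\beta)&\ge c&&\text{if }k\le1\text{ and }\Phi(\theta)\le1/t_0.\label{eq:core}
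\end{align}
No condition on $w$ or $\varepsilon_n$ has been used so far.

\paragraph{Parts (i) and (ii).}
On the set $\beta^*+V/t_0$ we have $\Phi(\theta)\le1/t_0$. This set shrinks to
$\beta^*$ by \eqref{eq:lower}, so on it $\gamma=\gamma^*$ and
$\prod_{j\in S}f(\beta_j)\ge c$. Thus \eqref{eq:core} gives, on $G_n$,
\[
D\ge cv_nt_0^{-s}\ge cn^{-s-1}.
\]
Next, $w\ge n^{-2}$, and $wp\le n^\alpha$ because $\varepsilon_n\to0$. Hence
\begin{equation}\label{eq:count}
\nu\{k(\beta)=k\}\le(1+1/w)^s(wp)^k/k!\le Cn^{2s+\alpha k}/k! .
\end{equation}
By \eqref{eq:far} and \eqref{eq:count}, the points with $k\le K$ and
$\beta\notin A_k$ contribute at most $Cn^{-s-3}$ to $N$. The set $A_0$
contributes nothing, since it lies in the true model by Lemma~\ref{lem:mass}.
Using \eqref{eq:near} for the other $A_k$, we obtain on $G_n$
\begin{equation}\label{eq:main}
\frac ND\le C\Big(\frac{t_0^s}{v_n}\,Q_n+n^{-2}
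+n^{s+1}\int_{k(\beta)>K}R\,d\nu\Big),\qquad
Q_n=\sum_{1\le k\le K}C_0^k\int_{A_k}e^\ell\,d\nu .
\end{equation}
Since $Ee^\ell=1$, Lemma~\ref{lem:mass} bounds $EQ_n$ by a geometric series whose
ratio tends to zero. The volume $v_n$ cancels, leaving
\[
\frac{t_0^s}{v_n}\,EQ_n\le Ct_0^{2s}\,wp(\log n/n)^\alpha=C\varepsilon_n .
\]

For the last term of \eqref{eq:main}, we claim that $E\{R(\beta)I(G_n)\}\le Cn$.
For known $\sigma$ this is clear. Otherwise, put $\tau=\sigma_0^2/\sigma^2$ and
let
\[
L(\beta,\tau)=\tau^{n/2}\exp\{(\norm z^2-\tau\norm{z-\Delta}^2)/2\}.
\]
This is a likelihood ratio, so $EL=1$. Now $R(\beta)$ is the average of
$L(\beta,\tau)$ over the gamma prior of $\tau$, divided by the average of
$L(\beta^*,\tau)$. On $G_n$ the divisor is at least $c/n$, because
$L(\beta^*,\tau)\ge e^{-1}$ for $1\le\tau\le1+1/n$. This proves the claim. As
$n^\alpha=o(K)$, \eqref{eq:count} gives $\nu\{k(\beta)>K\}\le Cn^{2s}2^{-K}$. So
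the last term of \eqref{eq:main} has expectation $o(n^{-2})$ on $G_n$.

Since $P(\gamma\ne\gamma^*\mid y)\le\min(1,N/D)$, part (i) follows. In part (ii),
$\varepsilon_n=O\{n^{-3/2}(\log n)^{s+1}\}$ is summable. Hence
$\sum_nP(\gamma\ne\gamma^*\mid y)$ has finite expectation, and its terms tend to
zero almost surely.

\paragraph{Part (iii).}
Here $\varepsilon_n\le w(\log n)^{\alpha-2}$, so (i) gives convergence in
probability. Now let the samples be nested. The last term of \eqref{eq:main}
vanishes because $p\le K$, and almost surely $G_n$ holds for all large $n$. It
remains to show that $(\log n)^{s/2}Q_n/v_n\to0$ almost surely. We mix likelihood
ratios as in \citet{robbins1970} and use the inequality of \citet{ville1939}: a
nonnegative martingale $Z_n$ satisfies $\Pr(\sup_nZ_n\ge x)\le EZ_1/x$ for $x>0$.

Write $\Phi_n$, $\ell_n$ and $A_{n,k}$ to show the sample size, with $A_{n,k}$
empty for $k>K$. Because $w$ is fixed, padding by zeros makes $\nu$ a single
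measure on finitely supported sequences. From here on, constants may depend on
$w$. The functions $\Phi_n$ increase with $n$, so $v_n$ is nonincreasing. Group the
sample sizes into blocks $I_h=\{n:2^h\le n/v_n<2^{h+1}\}$. If $q$ is the least
element of a nonempty block, then
\[
q\le n\le2q\quad\text{and}\quad v_n\ge v_q/2\quad(n\in I_h),
\qquad\log q\ge ch,
\]
the last because $2^h\le q/v_q\le Cq^{s+1}$.

Let $U_k=\bigcup_{n\in I_h}A_{n,k}$. Every $\beta\in U_k$ is nonzero on $S$ and
satisfies $\Phi_q(\theta)^2\le C(k+1)\log q$. Its spurious coordinates have
indices at most $Cq^\alpha/(\log q)^{s+2}$ and satisfy
$|\beta_j|^\eta\le C(k+1)(\log q/q)^\alpha$. These are the only facts used in the
count that proves Lemma~\ref{lem:mass}, so
\[
\nu(U_k)\le Cv_q(\log q)^{s/2}\{C(\log q)^{\alpha-s-2}\}^k .
\]
For each $\beta$, $e^{\ell_n(\beta)}$ is a product of $n$ independent factors of
mean one. Therefore $Z_n=\sum_{k\ge1}C_0^k\int_{U_k}e^{\ell_n}d\nu$ is a
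nonnegative martingale. For large $h$ its mean is at most
$Cv_q(\log q)^{\alpha-2-s/2}$, and $Q_n\le Z_n$ for $n\in I_h$. For each $x>0$,
Ville's inequality gives
\[
\Pr\Big\{\max_{n\in I_h}(\log n)^{s/2}Q_n/v_n\ge x\Big\}
\le Cx^{-1}(\log q)^{\alpha-2}\le Cx^{-1}h^{\alpha-2}.
\]
This is summable in $h$ because $\alpha<1$. The Borel--Cantelli lemma completes
the proof.\qed

\section*{Proof of Theorem \ref{thm:2}}

Let $\kappa=\eta/2$ in cases (a) and (b), and $\kappa=1/2$ in case (c). In all
three cases $p\ge n^\kappa(\log n)^{s+1}$ for large $n$. Put
$u_n=n^{-\kappa/\eta}$ and let $\mathbf 1_j$ be the $j$th coordinate vector. We
claim that, for a constant $C_1\ge1$,
\begin{equation}\label{eq:flat}
\Phi(u_n\mathbf 1_j)\le C_1\qquad\text{for at least half of the indices }j\notin S.
\end{equation}
In case (c), $\Phi(u_n\mathbf 1_j)^2=n^{-1}\sum_i|x_{ij}|^{2\eta}\le1$. In the
other two cases $u_n=n^{-1/2}$, and $\sum_ix_{ij}^2\le c_2n$ gives
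\[
\Phi(u_n\mathbf 1_j)^2\le\frac2n\sum_{i=1}^n|m_i|^{2\eta-2}x_{ij}^2+2c_2^\eta .
\]
In case (b) this is bounded for every $j$. In case (a), note that
\eqref{eq:design} also gives $\norm{x_i}^2\le c_2n$. The first term, summed over
$j$, is then at most $2c_2\sum_i(1+m_i^2)\le Cn$. Since $p-s\ge cn$, its average
over $j\notin S$ is bounded, and \eqref{eq:flat} follows from Markov's
inequality.

For each $j$ in \eqref{eq:flat}, consider the points
\[
\theta=\frac{\theta'}{2t_0}+u\mathbf 1_j,\qquad\theta'\in V,\quad
0<|u|\le\frac{u_n}{2C_1t_0}.
\]
They have one spurious coordinate, and $\Phi(\theta)\le1/t_0$ by convexity. These
sets are disjoint for different $j$. By \eqref{eq:core}, \eqref{eq:slab} and the
positivity of $f$ near the true nonzero coefficients, on $G_n$,
\[
N\ge c\,p\,v_nt_0^{-s}\,n^{-\kappa}t_0^{-\eta}.
\]
On the other hand, $\nu\{\gamma=\gamma^*\}=1$, so \eqref{eq:far},
\eqref{eq:near} and Lemma~\ref{lem:mass} with $k=0$ give
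\[
E\{D\,I(G_n)\}\le C_0\nu(A_0)+Cn^{-3s-3}\le Cv_nt_0^s .
\]
Again $v_n$ cancels. Since $P(\gamma=\gamma^*\mid y)\le\min(1,D/N)$,
\[
E\,P(\gamma=\gamma^*\mid y)\le C\,\frac{n^\kappa(\log n)^{s+\eta/2}}p+O(n^{-2})
=O\{(\log n)^{\eta/2-1}\},
\]
which tends to zero because $\eta<2$.\qed

\end{document}
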